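# Local Maxima of the Quasi Log-Likelihood in Dynamic Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi log-likelihood of a dynamic panel data model can have several local maxima. This paper asks whether the sign of the fitted variance of the individual effect reveals which one is consistent. When the idiosyncratic variance is constant over time, it does: every local maximum of the limiting criterion other than the true parameter has a negative fitted variance. This holds for any lag order, panel length, exogenous regressors, initial conditions, and autoregressive roots. Moreover, iterated feasible generalized least squares started from the within estimator is always strongly consistent. Both conclusions fail when each period has its own variance. With $T$ periods and $p$ lags, the ECME algorithm can then be trapped near any of $\binom{T-1}{p}$ spurious maxima, a spurious maximum can have all its variances positive, and no continuous starting rule always leads to the global maximum.

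## 1 Introduction

Likelihood methods for short dynamic panels have been developed by Anderson and Hsiao (1981), Hsiao et al. (2002), Kruiniger (2013), and Alvarez and Arellano (2022), among others. Phillips (2010, 2015, 2017) treats quasi maximum-likelihood (QML) estimation with $p$ lags and additional regressors. The consistency theorems in Phillips (2017) are local. They assume a negative definite Hessian and concern the maximizer over an unspecified neighborhood of the true parameter. The same paper gives an expectation conditional maximization either (ECME) algorithm that keeps the fitted variance components non-negative. This suggests a question. If an algorithm stops at a local maximum with positive variance components, has it found the maximizer described by the theory?

The closest earlier work is Bun et al. (2017). For the first-order model, they show that the likelihood equation is cubic and that its solutions can imply a negative variance. They examine rules for choosing a solution and compare them by simulation. The idea of using the sign of the variance for this purpose comes from their paper. Dhaene and Jochmans (2016) and Kruiniger (2025) study root selection for a different criterion, the adjusted profile likelihood. Global identification results, such as those of Bai and Mones (2025), concern the highest maximum and do not exclude lower ones. I am not aware of an earlier result that excludes spurious local maxima with positive variances for general $T$ and $p$.

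This paper makes three contributions. First, it proves such a result when the errors are unconditionally homoskedastic over time. Non-normality and conditional heteroskedasticity are allowed, as are unit and explosive roots. The result covers both levels and differenced QML.

Second, it shows how to reach the consistent maximum without a consistent starting value. Breusch (1987) proved that iterated feasible generalized least squares (FGLS) produces a monotone sequence of variance ratios. Monotonicity alone does not say which stationary point is reached. I show that the sequence started from the within estimator reaches the right one, although that estimator is itself inconsistent (Nickell 1981). The sequence started from pooled least squares need not.

Finally, the paper shows that these guarantees are lost when the fitted model allows time-series heteroskedasticity. Spurious maxima with positive variances then appear even if the true errors are homoskedastic.

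## 2 Local Maxima in Levels

Let $T\ge2$ and $p\ge 1$. Consider the augmented regression of Phillips (2017),

$$
y_i=Y_i\delta_0+X_i\beta_0+\iota(\mu_0+z_i'\theta_0)+u_i=W_i\gamma_0+u_i\qquad(i=1,\dots,N).\tag{1}
$$

Here $y_i=(y_{i1},\dots,y_{iT})'$, the $j$th column of $Y_i$ is $(y_{i,1-j},\dots,y_{i,T-j})'$ for $j=1,\dots,p$, and $\iota$ is a vector of ones. Each element of $X_i$, and each initial value $y_{i0},\dots,y_{i,1-p}$, is a fixed affine function of $z_i$. Usually $z_i$ simply lists the distinct nonconstant ones. No restriction is placed on $\delta_0$.

Write $u_i(\gamma)=y_i-W_i\gamma$ and $S_N(\gamma)=N^{-1}\sum_i u_i(\gamma)u_i(\gamma)'$. Apart from a constant, the average quasi log-likelihood is

$$
L_N=-\tfrac12\ln|\Omega|-\tfrac12\operatorname{tr}\left[\Omega^{-1}S_N(\gamma)\right].\tag{2}
$$

Until Section 5, $\Omega=\sigma_a^2\iota\iota'+\sigma^2I$ and $\psi=(\gamma',\sigma_a^2,\sigma^2)'$. Let $\Psi$ be the open set on which $\Omega$ is positive definite, that is, $\sigma^2>0$ and $\sigma^2+T\sigma_a^2>0$. Let $\Psi_+$ be the part of $\Psi$ on which $\sigma_a^2\ge0$. The conditions are as follows.

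**C1:** The vectors $(z_i',y_i')'$ are independent, and their absolute moments of some order greater than two are uniformly bounded.

**C2:** $E(z_i)$ and $Var(z_i)$ do not depend on $i$, $Var(z_i)$ is positive definite, $E(u_i)=0$, and $E(u_iz_i')=0$.

**C3:** $E(u_iu_i')=\Omega_0=\sigma_{a0}^2\iota\iota'+\sigma_0^2I$, with $\sigma_{a0}^2\ge0$ and $\sigma_0^2>0$.

**C4:** $E(W_i'W_i)$ is nonsingular.

The data enter (2) only through the sample second-moment matrix $M_N$ of $(1,z_i',y_i')'$. This vector is a nonsingular linear transformation of $(1,z_i',u_i')'$, so $M=E(M_N)$ is positive definite and does not depend on $N$. By C1 and Markov's strong law, $M_N\to M$ almost surely. Replacing $M_N$ by $M$ defines $S(\gamma)$ and the limiting criterion $L$. The same convention applies to other quantities whose subscript $N$ is dropped. Throughout, $T$ is fixed.

Let $\Lambda$ be the $T\times T$ matrix with ones just below the diagonal and zeros elsewhere. Define

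$$
\Pi(\delta)=I-\sum_{j=1}^p\delta_j\Lambda^j,\qquad G(\delta)=\Pi(\delta)\Pi(\delta_0)^{-1}.
$$

**Lemma 1.** Suppose C2 holds and $E(u_iu_i')=\Omega_0$ is any positive definite matrix. Then $u_i(\gamma)-G(\delta)u_i$ is an affine function of $z_i$, and

$$
S(\gamma)=G(\delta)\Omega_0G(\delta)'+\Gamma(\gamma),
$$

where $\Gamma(\gamma)$ is positive semidefinite and does not involve $\Omega_0$. The pair $(\gamma_0,\Omega_0)$ maximizes $L$ over all $\gamma$ and all positive definite $\Omega$. Every maximizer satisfies $\Omega=G(\delta)\Omega_0G(\delta)'$.

**Proof.** See Appendix A.

The representation in Lemma 1 is essentially that of Phillips (2017, Appendix A), who uses its triangular form to show that the expected score is zero. The next theorem also uses the fact that $G(\delta)$ is constant along its diagonals.

**Theorem 1.** Assume C2–C4, and let $\psi\ne\psi_0$ be a stationary point of $L$ in $\Psi$.

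(a) We have $\sigma_a^2/\sigma^2<\sigma_{a0}^2/\sigma_0^2$.

(b) If the Hessian of $L$ at $\psi$ is negative semidefinite, then $\sigma_a^2<0$. In particular, every local maximizer of $L$ in $\Psi$ other than $\psi_0$ has $\sigma_a^2<0$.

Furthermore, if $\sigma_{a0}^2>0$, the Hessian $H_0$ of $L$ at $\psi_0$ is negative definite.

**Proof.** See Appendix B.

**Theorem 2.** Assume C1–C4. With probability one, each neighborhood of $\psi_0$ contains, for all large $N$, every local maximizer of $L_N$ that has $\sigma_a^2>0$. If $\sigma_{a0}^2>0$, then with probability one, for all large $N$, there is exactly one such local maximizer, and it maximizes $L_N$ over $\Psi_+$.

**Proof.** See Appendix C.

Thus a local maximum with a positive fitted variance is consistent, whichever algorithm produced it. No compact parameter space is needed. The Hessian condition assumed in Phillips (2017) also holds automatically in this model when $\sigma_{a0}^2>0$. It is known to fail for a pure random walk (Kruiniger 2013; Ahn and Thomas 2023), but parts (a) and (b) still apply there.

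A maximum over $\Psi_+$ can also occur on the boundary $\sigma_a^2=0$ without being stationary, a possibility discussed by Maddala (1971). At such a point $\gamma$ must be the pooled least squares fit of (1). Hence $L$ has at most two local maxima on $\Psi_+$: the true parameter and pooled least squares. The second can occur.

**Example.** Let $p=1$ and $T=3$, with no regressors and $z_i=y_{i0}$. Set $\delta_0=\theta_0=1/2$, $\mu_0=0$, $\sigma_0^2=1$, and $\sigma_{a0}^2=3/2$. Then $\tilde y_{it}=y_{it}-y_{i0}$ satisfies $\tilde y_{it}=\tilde y_{i,t-1}/2+u_{it}$ and is orthogonal to $1$ and $y_{i0}$. We have $\sum_tE(\tilde y_{i,t-1}^2)=57/8$ and $\sum_tE(\tilde y_{i,t-1}u_{it})=15/4$, so pooled least squares gives $\delta=1/2+10/19$. At this fit,

$$
\sigma^4\frac{\partial L}{\partial\sigma_a^2}=S_{12}+S_{13}+S_{23}=\frac7{38}+\frac1{19}-\frac{86}{361}=-\frac1{722}.
$$

The fit is therefore a strict local maximum on $\Psi_+$. Its autoregressive coefficient is $39/38$, while the true value is $1/2$.

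## 3 Local Maxima in Differences

For $p=1$, the differenced estimator of Hsiao et al. (2002) and Phillips (2017) uses the $T$ residuals

$$
\Delta y_{i1}-\mu-x_i'\theta,\qquad \Delta y_{it}-\delta\Delta y_{i,t-1}-\Delta x_{it}'\beta\quad(t=2,\dots,T),
$$

where $x_i$ lists the regressors or their differences. The fitted covariance matrix is $\sigma^2\Phi$. Here $\Phi$ is tridiagonal, with diagonal $(\phi,2,\dots,2)$ and $-1$ on the adjacent diagonals. Phillips (2017) searches over $\phi>1-1/T$.

As is well known, this is a levels model in other coordinates (see, e.g., Bun et al. 2017). Taking cumulative sums, a transformation with determinant one, turns the residuals into

$$
(y_{it}-y_{i0})-\delta(y_{i,t-1}-y_{i0})-(x_{it}-x_{i1})'\beta-\mu-x_i'\theta
$$

and the covariance matrix into $\sigma^2[I+(\phi-1)\iota\iota']$. This is (1) with $z_i=x_i$, a zero initial value, and $\sigma_a^2=\sigma^2(\phi-1)$. Theorems 1 and 2 give the following.

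**Corollary 1.** Suppose the transformed data satisfy C1–C4. Every local maximizer of the limiting differenced criterion, other than the true parameter, lies in the strip $1-1/T<\phi<1$. Sample local maximizers with $\phi>1$ are strongly consistent.

Condition C3 requires $\phi_0\ge1$. This is automatic when the idiosyncratic errors are homoskedastic and uncorrelated with one another, the individual effect, the regressors, and $y_{i0}$. For $p>1$, one can make the same transformation and add the presample differences of $y_{it}$ to $z_i$. The resulting criterion uses only differences and again has the form (2).

## 4 Computation

Let $\varphi=(\delta',\beta')'$ and $e_i(\varphi)=y_i-Y_i\delta-X_i\beta$, and let $\bar e_i(\varphi)$ be the time average of $e_i(\varphi)$. With $Q=I-\iota\iota'/T$, define the within and between sums of squares

$$
A_N(\varphi)=\frac1N\sum_ie_i(\varphi)'Qe_i(\varphi),\qquad
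B_N(\varphi)=\min_{\mu,\theta}\frac TN\sum_i\left[\bar e_i(\varphi)-\mu-z_i'\theta\right]^2 .
$$

Let $\lambda=\sigma^2/(\sigma^2+T\sigma_a^2)$, with true value $\lambda_0\in(0,1]$. Iterated FGLS (Breusch 1987; Phillips 2010), with non-negativity imposed, alternates between two steps.

*Step 1:* Given $\lambda^{(j)}$, let $\varphi^{(j)}$ minimize $A_N+\lambda^{(j)}B_N$.

*Step 2:* Set $\lambda^{(j+1)}=\min\{1,\ A_N(\varphi^{(j)})/[(T-1)B_N(\varphi^{(j)})]\}$.

For $j\ge1$, let $\psi^{(j)}$ be the GLS fit, which maximizes $L_N$ subject to $\lambda=\lambda^{(j)}$. The choice $\lambda^{(0)}=0$ makes $\varphi^{(0)}$ the within estimator.

**Theorem 3.** Assume C1–C4 and set $\lambda^{(0)}=0$.

(a) With probability one, $\hat\psi=\lim_{j\to\infty}\psi^{(j)}$ exists for all large $N$, and $\hat\psi\to\psi_0$. Also, $\psi^{(j_N)}\to\psi_0$ for every sequence $j_N\to\infty$.

(b) If $\sigma_{a0}^2>0$, then with probability one $\hat\psi$ maximizes $L_N$ over $\Psi_+$ for all large $N$.

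(c) When the iteration is applied to the population moments,

$$
0\le1-\lambda^{(j)}/\lambda_0\le18/\sqrt j\qquad(j\ge1).
$$

**Proof.** See Appendix C.

Part (a) needs no condition on $H_0$. The bound in (c) does not depend on $T$, $p$, the regressors, or any parameter. Its constant is crude, but its order is attained by a pure random walk.

The starting value matters. In the example of Section 2, the iteration started from $\lambda^{(0)}=1$ never leaves pooled least squares when $N$ is large.

## 5 Time-Series Heteroskedasticity

Now fit $\Omega=\sigma_a^2\iota\iota'+\operatorname{diag}(\sigma_1^2,\dots,\sigma_T^2)$. Let $\Psi_H$ be the set on which all these variances are non-negative and $\Omega$ is positive definite. Replace C3 by the following condition.

**C3′:** $E(u_iu_i')=\sigma_{a0}^2\iota\iota'+\Sigma_0$, where $\sigma_{a0}^2\ge0$ and $\Sigma_0=\operatorname{diag}(\sigma_{01}^2,\dots,\sigma_{0T}^2)$ is positive definite.

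From a current fit with positive variances, the ECME algorithm of Phillips (2017) computes $\hat a_i=\sigma_a^2\iota'\Omega^{-1}u_i(\gamma)$ and $\upsilon=\sigma_a^2(1-\sigma_a^2\iota'\Omega^{-1}\iota)>0$. It sets

$$
(\sigma_a^2)^+=\upsilon+\frac1N\sum_i\hat a_i^2,\qquad
(\sigma_t^2)^+=\upsilon+\frac1N\sum_i[u_{it}(\gamma)-\hat a_i]^2,
$$

and then updates $\gamma$ by GLS. I consider these steps without the optional rounding of a small $\sigma_a^2$ to zero.

Call a subset of $\Psi_H$ a *trap* if it contains a local maximizer of $L_N$ on $\Psi_H$, and if all ECME iterates remain in it for some nonempty open set of starting values.

**Theorem 4.** Assume C1, C2, C3′, and C4. Hold $\gamma_0$, $\Sigma_0$, and the first two moments of $z_i$ fixed.

(a) Suppose $T>p$ and $1-\sum_j\delta_{0j}w^j=\prod_{l=1}^p(1-r_lw)$ with distinct $r_l\in(0,1)$. There are $\binom{T-1}{p}$ distinct points $\delta^*\ne\delta_0$ with the following property. For each small $\epsilon>0$ and each sufficiently large $\sigma_{a0}^2$, the set $\{\psi\in\Psi_H:\|\delta-\delta^*\|\le\epsilon\}$ is, with probability one, a trap for all large $N$.

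(b) Suppose $p=2$, $T\ge4$, there are no regressors, $\delta_0=(0.5,0.3)'$, $\mu_0=0$, $\theta_0=0$, and $\Sigma_0=I$. Let $z_i=(y_{i0},y_{i,-1})'$ have mean zero and covariance matrix $I$. For each sufficiently large $\sigma_{a0}^2$, there is a compact set that is, with probability one, a trap for all large $N$. On this set every fitted variance is positive and $\delta=(1.5,-0.4)'+O(1/\sigma_{a0})$.

**Proof.** See Appendix D.

For $p=1$ the points in (a) are $(1-\delta_0^t)/(1-\delta_0^{t-1})$, $t=2,\dots,T$, which approach the unit root from above. For $T=10$ and $p=2$ there are 36 of them. The maxima in (a) may lie on the boundary of $\Psi_H$, but the one in (b) does not. The process in (b) satisfies C3, so that maximum is created entirely by freeing the variances.

The starting rule in Theorem 3 has no general counterpart either.

**Theorem 5.** Let $p=1$ and $T\ge3$, with no regressors and $z_i=y_{i0}$. Let the ECME starting value be any continuous function of the positive definite moment matrix, with positive variances. There is a process satisfying C1, C2, C3′, and C4 for which no limit point of the ECME sequence computed from $M$ maximizes $L$ on $\Psi_H$.

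**Proof.** See Appendix D.

The proof perturbs a known failure of identification, which arises when the variances change at a constant rate (Alvarez and Arellano 2022).

## 6 Conclusions

With a common idiosyncratic variance, a positive fitted variance of the individual effect identifies the consistent local maximum in large samples. Iterated FGLS from the within estimator finds that maximum. With period-specific variances, positivity no longer suffices, and it is advisable to compare the results from several starting values.

These are large-$N$ results. They do not show how often a wrong maximum is reached at a given sample size, and Theorem 4 does not quantify how large the individual-effect variance must be for traps to appear.

## Appendix A: Lemma 1 Proof

For each $\gamma$, the vector $u_i(\gamma)-\Pi(\delta)y_i$ is affine in $z_i$. Using this at $\gamma_0$ to eliminate $y_i$ gives the first claim. The formula for $S(\gamma)$ follows from C2.

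The matrix $G=G(\delta)$ is lower triangular with unit diagonal. Therefore

$$
-2L\ge T+\ln|S(\gamma)|\ge T+\ln|G\Omega_0G'|=T+\ln|\Omega_0|.
$$

Equality holds throughout exactly when $\Omega=S(\gamma)=G\Omega_0G'$, as it does at $(\gamma_0,\Omega_0)$. ∎

## Appendix B: Theorem 1 Proof

The proof restricts the concentrated criterion to lines through the true parameter. It begins with an inequality for Toeplitz matrices. Write $k=T-1$.

Let $D$ be a $T\times T$ matrix with $D_{st}=d_{s-t}$ for $s>t$ and zeros elsewhere. Put

$$
n=\iota'D\iota/T,\qquad q=\|D\iota\|^2/T,\qquad \nu=q-n^2,\qquad J=\operatorname{tr}(DD').
$$

The vector $D'\iota$ is $D\iota$ in reverse order, so also $q=\|D'\iota\|^2/T$.

**Lemma B.1.** If $D\ne0$, then $\nu>0$, $kJ\ge2Tn^2$, and $q\le17J/24$. If in addition $3Tq>(2T-1)J$, then

$$
n^2\left[3Tq-(2T-1)J\right]^2\le\tfrac54\,Tq(J-q)(kJ-2Tn^2).\tag{3}
$$

**Proof.** The vector $D\iota$ is nonzero and has first element zero. It is therefore not constant, and $\nu>0$.

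By homogeneity take $J=1$. Give $\mathbb R^k$ the inner product $\langle d,d^*\rangle=\sum_j(T-j)d_jd_j^*$, so that $d$ is a unit vector. Let $e$ be the positive unit vector proportional to $\mathbf 1=(1,\dots,1)'$, and let $\alpha$ be the angle between $d$ and $e$. Since $\langle d,\mathbf 1\rangle=Tn$ and $\langle\mathbf 1,\mathbf 1\rangle=Tk/2$,

$$
2Tn^2=k\cos^2\alpha,\qquad k-2Tn^2=k\sin^2\alpha\ge0.
$$

Next, $q=\langle d,Kd\rangle$ for the self-adjoint positive semidefinite operator

$$
(Kd)_j=\frac1{T(T-j)}\sum_{t=j}^k(d_1+\dots+d_t).
$$

Its trace is $k/T$, and $(K\mathbf 1)_j=(k+j)/(2T)$. Under probabilities proportional to $T-j$, the index $j$ has mean $(T+1)/3$ and variance $(T+1)(T-2)/18$. Hence

$$
q_*:=\langle e,Ke\rangle=\frac{2T-1}{3T},\qquad
\langle Ke-q_*e,Ke-q_*e\rangle=\frac{(T+1)(T-2)}{72T^2}\le\frac1{72}.
$$

On unit vectors orthogonal to $e$, the quadratic form of $K$ is at most $k/T-q_*$, which is less than $q_*-1/3$. Decomposing $d$ along $e$ and its orthogonal complement gives

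$$
q-q_*\le\frac{\sin\alpha}{\sqrt{18}}-\frac{\sin^2\alpha}3\le\frac1{24}.
$$

Since $q_*<2/3$, we have $q\le17/24$.

Finally suppose $q>q_*$. Then $1/2<q\le17/24$, so $q(1-q)>1/5$. The left side of (3) satisfies

$$
9T^2n^2(q-q_*)^2\le9T^2\cdot\frac k{2T}\cdot\frac{\sin^2\alpha}{18}=\frac T4(k-2Tn^2),
$$

and (3) follows. ∎

**Concentration.** With $\sigma_b^2=\sigma^2+T\sigma_a^2$,

$$
-2L=k\ln\sigma^2+\ln\sigma_b^2+\frac{A(\varphi)}{\sigma^2}+\frac{T\,E[\bar e_i(\varphi)-\mu-z_i'\theta]^2}{\sigma_b^2}.\tag{4}
$$

Both $A$ and $B$ are positive by Lemma 1. For fixed $\varphi$, (4) has a unique stationary point in the remaining parameters. There $(\mu,\theta)$ is the least squares projection, $\sigma^2=A/k$, and $\sigma_b^2=B$. The Hessian of (4) in these parameters is positive definite at that point.

Stationary points of $L$ therefore correspond one-to-one to those of

$$
f(\varphi)=k\ln A(\varphi)+\ln B(\varphi),
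$$

and they have $\lambda=A/(kB)$. At such a point the Hessian of $f$ is a Schur complement in the Hessian of $-2L$. Thus one is positive definite, or semidefinite, exactly when the other is.

**Restriction to a line.** Fix $h\ne0$ and let $\varphi=\varphi_0+sh$. By Lemma 1,

$$
e_i(\varphi)=\iota(\mu_0+z_i'\theta_0)+(I+sD)u_i+s\xi_i,
$$

where $\xi_i$ is affine in $z_i$ and $D=-\sum_{j\le p}h_j\Lambda^j\Pi(\delta_0)^{-1}$. This $D$ is a polynomial in $\Lambda$ without a constant term, so it has the form considered above.

Let $\kappa=1/\lambda_0\ge1$, so that $\Omega_0=\sigma_0^2[I+(\kappa-1)\iota\iota'/T]$. Let $m=E(\xi_i'Q\xi_i)/\sigma_0^2\ge0$. We have

$$
\operatorname{tr}(QD\Omega_0)=-\sigma_0^2n,\qquad \operatorname{tr}(QD\Omega_0D')=\sigma_0^2[J-q+(\kappa-1)\nu],
$$

$$
\iota'D\Omega_0\iota/T=\sigma_0^2\kappa n,\qquad \iota'D\Omega_0D'\iota/T=\sigma_0^2(\kappa n^2+\nu).
$$

Consequently $A=k\sigma_0^2U(s)$ and $B=\kappa\sigma_0^2V(s)$, where

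$$
U(s)=1+\frac{as^2-2ns}k,\qquad V(s)=1+2ns+bs^2,
$$

$$
a=J-q+(\kappa-1)\nu+m,\qquad b=n^2+\nu/\kappa.
$$

The coefficient $a=E\|Q(Du_i+\xi_i)\|^2/\sigma_0^2$ is positive. Otherwise $QD=0$, which forces $D=0$ because the first row of $D$ is zero. Also $Q\xi_i=0$ almost surely. Then $(Y_i,X_i)h$ equals $\iota$ times an affine function of $z_i$, contrary to C4. In particular, $A$ is strictly convex.

Write $f(s)$ for the restriction of $f$ to the line. If $n=0$, its only stationary point is $s=0$, and $f''(0)>0$. If $n\ne0$, rescale $h$ so that $n=-1$. Then

$$
\frac{f'(s)}2=\frac{1+as}U-\frac{1-bs}V=\frac{s\,\pi(s)}{kUV},\qquad \pi(s)=\pi_2s^2-\pi_1s+\pi_0,\tag{5}
$$

where

$$
\pi_2=Tab,\qquad\pi_1=(2T-1)a-(T+1)b,\qquad\pi_0=k(a+b)-2T.
$$

**Lemma B.2.** Suppose $n=-1$. Then $b/a\le17/7$,

$$
\pi_0\ge k(\kappa-1)^2\nu/\kappa,\tag{6}
$$

and

$$
\pi(s)\ge\tfrac25(\pi_0+\pi_2s^2)\qquad(s\le0).\tag{7}
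$$

**Proof.** Since $a\ge J-q$ and $b\le q$, Lemma B.1 gives $b/a\le q/(J-q)\le17/7$. Inequality (6) follows from $a+b=J+m+(\kappa-1)^2\nu/\kappa$ and $kJ\ge2T$. The same identity gives $\pi_0\ge kJ-2T$.

If $\pi_1\ge0$, (7) is immediate. Suppose $\pi_1<0$. The ratio $-\pi_1/\sqrt{ab}$ is an increasing function of $b/a$, so (3) yields

$$
0<\frac{-\pi_1}{\sqrt{ab}}\le\frac{3Tq-(2T-1)J}{\sqrt{q(J-q)}}\le\sqrt{\tfrac54T\pi_0}.
$$

Thus $\pi_1^2\le\frac54\pi_0\pi_2$, and $|\pi_1s|\le(\sqrt5/4)(\pi_0+\pi_2s^2)$. Since $1-\sqrt5/4>2/5$, (7) follows. ∎

**Lemma B.3.** Suppose $n=-1$, $s\ne0$, and $f'(s)=0$. Then $s>0$ and $U(s)>V(s)$. If also $f''(s)\ge0$, then $U(s)>\kappa V(s)$.

**Proof.** By (5), $\pi(s)=0$, so (7) implies $s>0$. Also by (5),

$$
r:=\frac{1+as}U=\frac{1-bs}V>0.
$$

Hence $U/V=(1+as)/(1-bs)>1$.

Now suppose that $f''(s)\ge0$ and $U\le\kappa V$. Then $\kappa>1$. I derive incompatible upper and lower bounds on $\nu$.

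*Upper bound.* From $1+as\le\kappa(1-bs)$ we get $s(a+\kappa b)\le\kappa-1$, and therefore $4\kappa abs^2\le(\kappa-1)^2$. By (5), $f''(s)\ge0$ implies

$$
0\le s\pi'(s)-\pi(s)=\pi_2s^2-\pi_0.
$$

Combining these facts with (6),

$$
\frac{k(\kappa-1)^2\nu}\kappa\le Tabs^2\le\frac{T(\kappa-1)^2}{4\kappa}.
$$

Thus $\nu\le T/(4k)$.

*Lower bound.* The definition of $r$ gives

$$
V(1+sr)=1-s,\qquad U(k-sr)=k+s.\tag{8}
$$

In particular $s<1$. It also gives $s(a/U+b/V)=1/V-1/U$. Using (8),

$$
\frac{f''(s)}2=\frac aU+\frac bV-\frac{2Tr^2}k
=T\left[\frac{1+r}{(1-s)(k+s)}-\frac{2r^2}k\right].
$$

Put $w=r(1-s)>0$. The inequality $f''(s)\ge0$ rearranges to

$$
k(1-w)(1+2w)\ge s(k+2w^2).\tag{9}
$$

By (8), $\nu s^2/\kappa=V-(1-s)^2=Vs(1-w)$. Since $\kappa V\ge U>1$, (9) implies

$$
\nu=\kappa V\,\frac{1-w}s\ge\frac{k+2w^2}{k(1+2w)}>\frac T{4k}.
$$

For the last step, note that (9) forces $w<1$, so

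$$
4k+8w^2-(k+1)(1+2w)=k(3-2w)+8w^2-2w-1\ge2-4w+8w^2>0.
$$

The two bounds contradict each other. ∎

**Proof of Theorem 1.** A stationary point $\psi\ne\psi_0$ has $\varphi\ne\varphi_0$. Restrict $f$ to the line through these two points. The case $n=0$ is impossible, so normalize $n=-1$. At the stationary point, $\lambda=U/(\kappa V)$.

Lemma B.3 gives $\lambda>\lambda_0$, which is (a). Under the hypothesis of (b) it gives $\lambda>1$, that is, $\sigma_a^2<0$.

Finally, suppose $\kappa>1$. On a line with $n=-1$, $f''(0)=2\pi_0/k$ is positive by (6). It is also positive on lines with $n=0$. Hence $H_0$ is negative definite. ∎

## Appendix C: Proof of Theorems 2 and 3

Fix a sample path on which $M_N\to M$. Then $L_N$ and its first two derivatives converge uniformly on compact subsets of $\Psi$.

Let $\varphi_N(\lambda)$ minimize $A_N+\lambda B_N$, and let $R_N(\lambda)$ be $A_N/(kB_N)$ evaluated at $\varphi_N(\lambda)$. The functions $A$ and $B$ are positive convex quadratics, and $A$ is strictly convex. Hence $\varphi_N$ and $R_N$ are well defined and continuous for large $N$, and they converge uniformly on $[0,1]$.

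**Proof of Theorem 2.** A stationary point of $L_N$ with $\sigma_a^2>0$ has $\varphi=\varphi_N(\lambda)$ for some $\lambda\in(0,1)$. Its other coordinates are the concentrated values described after (4). For large $N$, all such points therefore lie in one compact subset of $\Psi$. Any limit of such local maximizers is a stationary point of $L$ with $\sigma_a^2\ge0$ and a negative semidefinite Hessian. By Theorem 1(b), it is $\psi_0$. This proves the first claim.

Suppose $\sigma_{a0}^2>0$. Since $H_0$ is negative definite, there is a ball around $\psi_0$ on which, for large $N$, $L_N$ is strictly concave and has an interior maximizer. Together with the first claim, this gives existence and uniqueness.

Minimizing $-2L_N$ for fixed $\lambda$ gives, apart from a constant,

$$
F_N(\lambda)=T\ln\min_\varphi\left[A_N(\varphi)+\lambda B_N(\varphi)\right]-\ln\lambda.
$$

This diverges as $\lambda\downarrow0$, so $L_N$ attains its maximum on $\Psi_+$. Moreover $F(1)>F(\lambda_0)$. Otherwise $L$ would have a global maximizer in $\Psi$ with $\sigma_a^2=0$, contrary to Theorem 1(b). For large $N$, the maximum on $\Psi_+$ thus has $\sigma_a^2>0$, and it is the unique local maximizer just found. ∎

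The next lemma is the monotonicity property of Breusch (1987).

**Lemma C.1.** The functions $R_N$ and $R$ are nondecreasing.

**Proof.** Let $\lambda_1<\lambda_2$, and let $(A_1,B_1)$ and $(A_2,B_2)$ be the values at the two minimizers. Optimality gives

$$
\lambda_1(B_1-B_2)\le A_2-A_1\le\lambda_2(B_1-B_2).
$$

Hence $B_1\ge B_2$ and $A_1\le A_2$. If the minimizers differ, both displayed inequalities are strict, and so is the increase in $A/B$. ∎

**Proof of Theorem 3.** I prove (c) first. Since $R(\lambda_0)=\lambda_0$, Lemma C.1 shows that $R$ maps $[0,\lambda_0]$ into itself. Take $\lambda\in[0,\lambda_0)$ and put

$$
\vartheta=\lambda/\lambda_0,\qquad\eta=1-\vartheta,\qquad\eta^+=1-R(\lambda)/\lambda_0 .
$$

The claim is that

$$
0\le\eta^+\le\eta-\eta^3/648.\tag{10}
$$

If $\varphi(\lambda)=\varphi_0$, then $\eta^+=0$ and (10) holds. Otherwise consider the line through these two points. On it, $\varphi(\lambda)$ minimizes $kU+\vartheta V$. This excludes $n=0$, so normalize $n=-1$. The minimizer is $s=-\eta/(a+\vartheta b)$, and

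$$
1-bs=\frac{a+b}{a+\vartheta b},\qquad 1+as=\vartheta(1-bs).
$$

Substitution in (5) gives

$$
\eta-\eta^+=\frac UV-\vartheta=\frac{\eta\,\pi(s)}{k(a+b)V}.\tag{11}
$$

By Lemma B.2, $a+b\ge2T/k>2$ and $a\ge7(a+b)/24>7/12$. Since $|s|\le1/a$,

$$
V\le1+2/a+b/a^2<9.
$$

Put $c=2T/[k(a+b)]\in(0,1]$. Using (7), $b\ge1$, $T/k\le2$, and $|s|\ge\eta/(a+b)$,

$$
\frac{\pi(s)}{k(a+b)}\ge\frac25\left[1-c+\frac7{192}c^2\eta^2\right]\ge\frac25\cdot\frac7{192}\,\eta^2.
$$

Inserting these bounds in (11) proves (10). When $\eta^+>0$, (10) implies $(\eta^+)^{-2}\ge\eta^{-2}+1/324$. This proves (c).

For (a), the map $\min\{1,R_N\}$ is continuous, positive, and nondecreasing. Its iterates from zero therefore increase to its least fixed point $\hat\lambda_N$, and $\hat\psi$ exists. For fixed $j$, the sample iterate converges to the population iterate. Monotonicity and (c) then give

$$
\liminf_N\hat\lambda_N\ge\liminf_N\lambda^{(j_N)}\ge\lambda_0.
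$$

If $\lambda_0=1$, the matching upper bound is trivial. If $\lambda_0<1$, the maximizer in Theorem 2 supplies a fixed point converging to $\lambda_0$, and this fixed point bounds $\hat\lambda_N$ from above. Thus both variance ratios converge to $\lambda_0$, and the corresponding GLS fits converge to $\psi_0$.

For (b), $\hat\lambda_N<1$ for large $N$, so $\hat\psi$ is a stationary point of $L_N$. It eventually lies in the ball on which $L_N$ is strictly concave, and so it equals the maximizer in Theorem 2. ∎

To see that the order in (c) is attained, take $p=1$, no regressors, $\delta_0=1$, and $\mu_0=\theta_0=\sigma_{a0}^2=0$. Then $\kappa=1$, $m=0$, and $d$ is constant, so $\pi_0=\pi_1=0$. By (11), $(\eta-\eta^+)/\eta^3$ has a finite positive limit as $\eta\to0$. The strict case of Lemma C.1 gives $\eta^+>0$. Hence $1-\lambda^{(j)}$ has exact order $j^{-1/2}$.

## Appendix D: Proof of Theorems 4 and 5

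Write $\tau=\sigma_{a0}^2$ and $\ell=-2L$. Let $\ell^*(\delta)$ be the infimum of $\ell$ over the points of $\Psi_H$ with the given $\delta$. Define $\ell_N$ and $\ell_N^*$ likewise.

When $\delta$ is restricted to a compact set, the minimum of $\ell$ is attained. Indeed, Lemma 1 gives $S(\gamma)\ge c_1I$ for some $c_1>0$. An upper bound on $\ell$ then confines $\Omega$ to a compact set of positive definite matrices. It consequently bounds $\operatorname{tr}S(\gamma)$, and hence $\gamma$ by C4. The same holds for $\ell_N$ when $N$ is large.

Also, if $(1-\varepsilon)M\le M_N\le(1+\varepsilon)M$ in the matrix order, rescaling $\Omega$ shows that

$$
T\ln(1-\varepsilon)\le\ell_N^*(\delta)-\ell^*(\delta)\le T\ln(1+\varepsilon)\quad\text{for all }\delta.\tag{12}
$$

The following is a standard capture argument for ascent algorithms.

**Lemma D.1.** Consecutive ECME iterates are joined by a path in $\Psi_H$ on which $\ell_N$ never exceeds its initial value. Hence a relatively closed set is a trap if $\ell_N$ attains a minimum on it that is smaller than the infimum over its relative boundary.

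**Proof.** With $\gamma$ fixed, the average imputed log-likelihood is, up to a constant, a sum of terms $-\frac12(\ln\omega+\omega^+/\omega)$, one for each variance $\omega$. Each term increases as $\omega$ moves toward its update $\omega^+$. By the EM inequality, the increase in the log-likelihood is at least the increase in the imputed log-likelihood (Dempster et al. 1977). This handles the segment joining the old and new variances. The GLS step minimizes a convex quadratic in $\gamma$, which handles the second segment.

For the second claim, the minimizer lies in the relative interior of the set, so it is a local minimizer on $\Psi_H$. Start at any point of the set that has positive variances and at which $\ell_N$ is below the boundary infimum. Such points form a nonempty open set, and the resulting path cannot cross the boundary. ∎

**Proof of Theorem 4(a).** Let $g=G(\delta)\iota$, so $g_1=1$. By Lemma 1,

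$$
S(\gamma)=\tau gg'+G\Sigma_0G'+\Gamma(\gamma).\tag{13}
$$

Since $\Pi(\delta_0)g=\Pi(\delta)\iota$, the quantity $g_t-\sum_j\delta_{0j}g_{t-j}$ is constant for $t>p$. Thus $g_t$, $1\le t\le T$, is a linear combination of $1,r_1^t,\dots,r_p^t$. A nontrivial combination of $p+1$ distinct real exponentials has at most $p$ real zeros. It follows that

$$
\text{if $p+1$ of $g_1,\dots,g_T$ are equal, then $g=\iota$, and hence $\delta=\delta_0$.}\tag{14}
$$

Let $\mathcal J$ be a $p$-element subset of $\{2,\dots,T\}$. By (14), the affine map $\delta\mapsto(g_t)_{t\in\mathcal J}$ takes the value $(1,\dots,1)$ only at $\delta_0$. It is therefore a bijection. Let $\delta^{\mathcal J}\ne\delta_0$ be its zero. By (14), no other element of $g$ vanishes there, so the $\binom{T-1}p$ points $\delta^{\mathcal J}$ are distinct.

Fix any $\gamma$ with $\delta=\delta^{\mathcal J}$, and choose $\sigma_a^2=0$ and $\sigma_t^2=S_{tt}$. By (13),

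$$
\ell^*(\delta^{\mathcal J})\le(T-p)\ln\tau+O(1)\qquad(\tau\to\infty).\tag{15}
$$

Now consider the sphere $\|\delta-\delta^{\mathcal J}\|=\epsilon$, and set $g_0=0$. If $\epsilon$ is small, at most $p-1$ of $g_1,\dots,g_T$ vanish at any point of the sphere. By (14), no value then occurs more than $p$ times among $g_0,\dots,g_T$. By compactness, there is a $c_2>0$ such that, throughout the sphere, any $p+1$ of these numbers include two that differ by at least $c_2$.

Take a fit attaining $\ell^*(\delta)$ for a $\delta$ on the sphere. Optimality with respect to the scale of $\Omega$ gives $\operatorname{tr}(\Omega^{-1}S)=T$, so $S\le T\Omega$. Write $\omega_0=\sigma_a^2$ and $\omega_t=\sigma_t^2$. Applying this matrix inequality to coordinate vectors and their differences gives

$$
T(\omega_s+\omega_t)\ge c_1+\tau(g_s-g_t)^2\qquad(0\le s<t\le T),
$$

where $c_1>0$ does not depend on $\tau$. Thus the second smallest $\omega_t$ is at least $c_1/(2T)$, and the $(p+1)$th smallest is at least $c_2^2\tau/(2T)$.

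The determinant $|\Omega|=\sum_{s=0}^T\prod_{t\ne s}\omega_t$ is at least the product of the $T$ largest $\omega_t$. Hence, uniformly on the sphere,

$$
\ell^*(\delta)\ge(T-p+1)\ln\tau-O(1).
$$

For large $\tau$ this exceeds (15). Inequality (12) and Lemma D.1 complete the proof. ∎

**Proof of Theorem 4(b).** At $\delta^*=(1.5,-0.4)'$, the first column of $G$ begins $(1,-1,0.2,-0.2)$. So $g^*=G\iota$ begins $(1,0,0.2,0)$. The recursion $g_t^*=0.5g_{t-1}^*+0.3g_{t-2}^*-0.1$ shows that $g_t^*<0$ for $t\ge5$.

Let $\mathcal J=\{2,4\}$. The corresponding block of $GG'$ is

$$
C=\begin{pmatrix}2&0.4\\0.4&2.08\end{pmatrix}.
$$

At $\delta^*$, the affine parts of the second and fourth residuals are $m_t-\mu-z_i'\theta$, where

$$
m_2=0.2y_{i0}-0.3y_{i,-1},\qquad m_4=-0.04y_{i0}-0.06y_{i,-1}.
$$

Let $\Gamma_{\mathcal J}(\mu,\theta)$ be the second-moment matrix of these two affine parts. Note that $E(m_2-m_4)^2=0.1152$.

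The affine map $\delta\mapsto(g_2,g_4)'$ is invertible, because its Jacobian is triangular with diagonal $(-1,-1.5)$. We may therefore replace $\delta$ by $\zeta=\sqrt\tau(g_2,g_4)'$. Also replace $\sigma_t^2$ by $\tilde\omega_t=\sigma_t^2/\tau$ for $t\notin\mathcal J$, and keep the other parameters.

Divide the rows and columns of $\Omega$ and $S$ outside $\mathcal J$ by $\sqrt\tau$. As $\tau\to\infty$, the first matrix becomes block diagonal and, by (13), the second converges. Therefore $\ell-(T-2)\ln\tau$ converges, uniformly on compact sets with positive variances, to

$$
\sum_{t\notin\mathcal J}\left(\ln\tilde\omega_t+\frac{g_t^{*2}}{\tilde\omega_t}\right)+\ln|\Omega_{\mathcal J}|+\operatorname{tr}\left[\Omega_{\mathcal J}^{-1}(C+\zeta\zeta'+\Gamma_{\mathcal J})\right],\tag{16}
$$

where $\Omega_{\mathcal J}$ is the $\mathcal J$ block of $\Omega$.

Minimize (16) with $\Omega_{\mathcal J}$ allowed to be any positive definite matrix. The minimum requires $\tilde\omega_t=g_t^{*2}$, $\zeta=0$, and $\Omega_{\mathcal J}=C+\Gamma_{\mathcal J}$. It remains to minimize $|C+\Gamma_{\mathcal J}|$ over $(\mu,\theta)$.

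Use the linear combinations with weights $(1,-1)$ and $(w_1,w_2)=(21/41,20/41)$. This transformation has determinant one and makes $C$ diagonal, say $\operatorname{diag}(C_1,C_2)$. By the Cauchy–Schwarz inequality,

$$
|C+\Gamma_{\mathcal J}|\ge(C_1+0.1152)C_2+C_1E(w_1m_2+w_2m_4-\mu-z_i'\theta)^2,
$$

with equality when the expectation vanishes. It vanishes at exactly one $(\mu,\theta)$. So (16) has a unique minimizer, at which

$$
\Omega_{\mathcal J}=C+0.1152\,(w_2,-w_1)'(w_2,-w_1).
$$

The off-diagonal element of this matrix lies between $0.37$ and $0.4$, and its diagonal elements exceed two. Thus $\sigma_a^2$, $\sigma_2^2$, and $\sigma_4^2$ are positive, as are the $\tilde\omega_t$.

Take a small closed ball around this minimizer in the new coordinates. For large $\tau$, the value of $\ell$ at the center is below its minimum on the boundary. For each such $\tau$, the same is almost surely true of $\ell_N$ for all large $N$. Lemma D.1 now applies. ∎

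**Proof of Theorem 5.** Consider two Gaussian specifications, both with $y_{i0}\sim\mathcal N(0,1)$ and $\mu_0=0$:

$$
\begin{aligned}
\text{I:}&\quad\delta_0=1,&&\theta_0=0,&&\sigma_{a0}^2=0,&&\sigma_{0t}^2=2^{1-t};\\
\text{II:}&\quad\delta_0=\tfrac12,&&\theta_0=\tfrac12,&&\sigma_{a0}^2=\tfrac12,&&\sigma_{0t}^2=2^{-t}.
\end{aligned}
$$

Under I, with $d=1-\delta$ and $s<t$,

$$
(G\Omega_0G')_{st}=2^{1-s}d+(2-2^{2-s})d^2,\qquad (G\Omega_0G')_{tt}=2^{1-t}+(2-2^{2-t})d^2 .
$$

Setting $d=1/2$ shows that I and II describe the same distribution. Call its moment matrix $M^0$. At $\delta=3/4$, the $(1,2)$ and $(2,3)$ elements are $1/4$ and $3/16$. Because they differ, Lemma 1 gives $\ell^*(3/4)>\min\ell$.

Run the algorithm on $M^0$. If no iterate has $\ell<\ell^*(3/4)$, then no limit point is a global maximizer, and this distribution proves the theorem.

Otherwise some iterate, say the $j$th, satisfies that strict inequality. Its $\delta$ lies strictly on one side of $3/4$. The $j$th iterate is continuous in the moment matrix, and so is $\ell^*(3/4)$ by (12). Both properties therefore persist for every $M$ near $M^0$. By Lemma D.1, applied to $M$, all later iterates remain on the same side of $3/4$.

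Choose whichever of I and II has $\delta_0$ on the other side, and increase its $\sigma_{a0}^2$ by a small $\varepsilon>0$. The resulting moment matrix is near $M^0$. For this process,

$$
(G\Omega_0G')_{13}-(G\Omega_0G')_{12}
=(\delta_0-\delta)\left[\delta_0\sigma_{a0}^2-(1-\delta_0)\sigma_{01}^2\right]
=(\delta_0-\delta)\,\delta_0\varepsilon .
$$

By Lemma 1, every global maximizer has $\delta=\delta_0$. No limit point of the ECME sequence does. ∎
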